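# Sharp Error Bounds for Sums of Convex Envelopes with Common Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ continuous functions on products of polytopes have one block of variables in common, be concave in this block, and otherwise depend on disjoint variables. Rikun proved that nothing is lost by convexifying them separately, instead of convexifying their sum, if the common block ranges over a simplex. We determine how much can be lost otherwise. If the common polytope has dimension $n$ and $N$ vertices, the pointwise underestimation error grows by a factor of at most $\min\{k,N-n\}$. For $n\ge2$ this is the best bound in terms of $k$, $N$ and $n$, even for bilinear functions. The main result concerns bilinear functions whose common polytope is the $r$-th Cartesian power of a fixed polytope $R$. Their worst factor is asymptotic to $\kappa(R)\,r/\ln r$, where $\kappa(R)$ is given by a variational formula. In particular, the worst factor for the McCormick underestimator of $x^TAy$ on $[0,1]^n\times[0,1]^k$, over all $k$ and $A$, is asymptotic to $n/(e\ln n)$.

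**Key words:** Convex envelope, sum decomposition, bilinear programming, McCormick relaxation, convex order, global optimization.

## Introduction

A convex underestimator of a sum is usually built by replacing each addend with its convex envelope. We study this operation for functions

$$f(x)=\sum_{i=1}^k f_i(x_0,x_i),\qquad x\in P=P_0\times P_1\times\dots\times P_k, \tag{1}$$

where the $P_i$ are polytopes and each $f_i$ is continuous and concave in $x_0$. Rikun [12, Theorem 1.4] proved that $\operatorname{conv}f=\sum_i\operatorname{conv}f_i$ if $P_0$ is a simplex. He noted that this hypothesis is essential to the proof [12, Remark 1.6].

The equality fails already on a square. Consider

$$f=y_1(u+w)+y_2(u-w),\qquad x_0=(u,w),$$

with all four variables in $[-1,1]$. At the origin each addend has convex envelope $-2$, and so does $f$. Thus separate convexification doubles the error. We ask what remains of Rikun's theorem when $P_0$ is not a simplex.

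Write $\operatorname{err}g=g-\operatorname{conv}g$, the envelope being taken over the domain of $g$. Always $0\le\operatorname{err}f\le\sum_i\operatorname{err}f_i$. We look for the smallest factor $\rho$ such that

$$\sum_{i=1}^k\operatorname{err}f_i(x_0,x_i)\le\rho\,\operatorname{err}f(x)\qquad\forall x\in P. \tag{2}$$

Conditions for exact decomposition, which is the case $\rho=1$, were developed further by Tardella [14], Tawarmalani [15], and Del Pia and Khajavirad [5]. The closest quantitative results we know in optimization concern boxes and compare *widths*, that is, differences between an overestimator and an underestimator. Luedtke, Namazifar and Linderoth [10] bounded the ratio of the width of the McCormick relaxation [11] of a bilinear function to the width of the convex hull of its graph. Boland et al. [2] showed that its worst value in $m$ variables has order $\sqrt m$. Such results do not bound the error on one side. For that error we will see a ratio of order $m/\ln^3m$.

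A related quantity is the steering degree of general probabilistic theories. Jenčová [8] described it through one measure dominating several others in the convex order, and we use the same point of view. For two outcomes, its reciprocal is bounded both by the number of measurements and by the dimension of the underlying vector space [1, 8]. However, the noise used there changes the outcome probabilities, which correspond to our $x_i$. In (2) the point is fixed, and no bound in terms of the dimension exists.

The paper has two parts.

1. For a common polytope of dimension $n$ with $N$ vertices we prove (2) with $\rho=\min\{k,N-n\}$. Rikun's theorem is the case $N-n=1$. The bound is sharp for bilinear addends whenever $n\ge2$, so two common variables can already cause an arbitrarily large loss.
2. For bilinear addends and $P_0=R^r$, with $R$ any fixed polytope, we find the asymptotic value of the best factor as $r\to\infty$, including its constant. We evaluate this constant when $R$ is a product of simplices.

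## 1. Sharp Bound for an Arbitrary Common Polytope

All random variables in this paper take finitely many values. By Carathéodory's theorem, a continuous function $g$ on a polytope $Q$ satisfies

$$\operatorname{conv}g(p)=\min\{\mathbb E\,g(Z)\mid Z\in Q,\ \mathbb EZ=p\}. \tag{3}$$

Fix $x\in P$. An *optimal pair* for $f_i$ is a random point $(X,Z)$ of $\operatorname{vert}P_0\times P_i$ with mean $(x_0,x_i)$ and with $\mathbb Ef_i(X,Z)=\operatorname{conv}f_i(x_0,x_i)$. Optimal pairs exist. Indeed, take a minimizer in (3) and split every value of its first component into vertices. By concavity this does not increase the expectation.

Suppose that $(Y_i,Z_i)\in P_0\times P_i$ has mean $(x_0,x_i)$ for each $i$, and that all $Y_i$ have the same distribution. Then

$$\operatorname{conv}f(x)\le\sum_i\mathbb Ef_i(Y_i,Z_i). \tag{4}$$

To see this, draw the common component once, draw each $Z_i$ from its conditional distribution, and apply (3). This gluing argument underlies the exact results of [12, 15]. On a simplex the distribution of $X$ is determined by its mean. On other polytopes we use the following form of the classical Minkowski–Radon bound on the asymmetry of a convex set.

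**LEMMA 1.1.** *Let $Q$ be an $n$-dimensional polytope with $N$ vertices, let $p\in Q$, and let $\mathcal M$ be the set of distributions on $\operatorname{vert}Q$ with mean $p$. There is $\lambda\in\mathcal M$ such that $\nu\le(N-n)\lambda$ for all $\nu\in\mathcal M$.*

*Proof.* Put $D=N-n$, so that $\dim\mathcal M\le D-1$. For each vertex $v$, let $\nu_v\in\mathcal M$ give the largest possible weight to $v$, and put

$$\mathcal M_v=\{\lambda\in\mathcal M\mid\lambda(v)\ge\nu_v(v)/D\}.$$

Any $D$ or fewer of these convex sets contain the average of the corresponding $\nu_v$. By Helly's theorem they all have a common point. □

**THEOREM 1.1.** *Let $P_0$ have dimension $n$ and $N$ vertices, and let each $f_i$ in (1) be continuous and concave in $x_0$. Then (2) holds with $\rho=\min\{k,N-n\}$.*

*Proof.* Put $D=N-n$ and take $\lambda$ from Lemma 1.1 for the point $x_0$. Let $(X,Z)$ be an optimal pair for $f_i$, and let $\nu$ be the distribution of $X$. Then $\lambda=D^{-1}\nu+(1-D^{-1})\nu'$ for some distribution $\nu'$ with mean $x_0$.

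Let $(Y_i,Z_i)$ equal $(X,Z)$ with probability $1/D$. Otherwise let it equal $(X',x_i)$, where $X'$ has distribution $\nu'$. Then $Y_i$ has distribution $\lambda$, and concavity gives

$$\mathbb Ef_i(Y_i,Z_i)\le f_i(x_0,x_i)-D^{-1}\operatorname{err}f_i(x_0,x_i).$$

By (4), inequality (2) holds with $\rho=D$.

Next, use an optimal pair $(X,Z)$ for one function $f_i$ and leave all other blocks $x_j$ constant. Since $\mathbb Ef_j(X,x_j)\le f_j(x_0,x_j)$, we get $\operatorname{err}f(x)\ge\operatorname{err}f_i(x_0,x_i)$. Summing over $i$ gives (2) with $\rho=k$. □

**THEOREM 1.2.** *Let $k\ge1$, $n\ge2$, $N\ge n+1$ and $\rho<\min\{k,N-n\}$. There are an $n$-dimensional polytope $P_0$ with $N$ vertices and bilinear functions $f_1,\dots,f_k$ on $P_0\times[0,1]$ for which (2) fails.*

*Proof.* Put $D=N-n$ and $m=\min\{k,D\}$, and first let $n=2$. For $M\ge3$ put $t_i=M^i$. Let $P_0$ be the polygon in the $(t,g)$-plane with vertices

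$$(t,\ t(t-1)),\qquad t\in\{0,t_0,t_1,\dots,t_D\}.$$

Define $f_i=-(t_i-1)\,t\,y_i$ for $1\le i\le m$, and let the other addends be zero. Consider the point $x$ given by

$$(t,g)=(1/2,1),\qquad y_i=s_i:=\frac1{t_i(t_i-1)}\quad(1\le i\le m),$$

with any remaining $y_i$ equal to zero.

Give the vertices with $t=t_i,\,1,\,0$ the probabilities

$$s_i,\qquad \frac12-\frac1{t_i-1},\qquad \frac12+\frac1{t_i}.$$

Set $y_i=1$ at the first of them and $y_i=0$ at the other two. This random point has the required mean, and $\mathbb Ef_i=-1$. The value of $f_i$ at $x$ is $-1/(2t_i)$, so $\operatorname{err}f_i\ge1-1/(2M)$ there.

On the other hand, everywhere on $P$,

$$-f-\sum_{i=1}^m(t_i-1)t_{i-1}y_i=\sum_{i=1}^m(t_i-1)(t-t_{i-1})y_i\le\frac{M}{M-1}\,g. \tag{5}$$

It suffices to check this at the vertices of $P_0$. For $t=0$ and $t=1$ the middle sum is nonpositive. For $t=t_l$ with $l\ge1$, it is at most

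$$\sum_{i=1}^l(t_i-1)t_l\le t_l(t_l-1)\sum_{i=1}^lM^{i-l}\le\frac M{M-1}\,g.$$

Thus (5) gives an affine underestimator of $f$. Since $f\le0$,

$$\operatorname{err}f(x)\le-\operatorname{conv}f(x)\le\frac M{M-1}+\frac mM.$$

Letting $M\to\infty$ proves the case $n=2$.

For $n>2$, take $n-2$ successive pyramids over the polygon and extend the addends affinely in $x_0$. The new polytope has $D+n=N$ vertices. The polygon is one of its faces, so the envelopes at $x$ do not change. □

**REMARK 1.1.** For addends that are affine in $x_0$, both theorems also hold for the ratio of widths studied in [2, 10]. The upper bound follows by applying Theorem 1.1 to $f$ and to $-f$. In the example the concave envelope of $f$ is nonpositive at $x$, so the width for $f$ is at most $M/(M-1)+m/M$.

**REMARK 1.2.** For $P_0=[0,1]^n$, the best factor under the hypotheses of Theorem 1.1, with $k$ unrestricted, is exactly $2^{n-1}$.

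For the upper bound put $q_j(1)=(x_0)_j$ and $q_j(0)=1-(x_0)_j$. Every distribution on the vertices with mean $x_0$ satisfies $\nu(w)\le\min_jq_j(w_j)$. The $j$-th marginal of the measure $2^{1-n}\min_jq_j(w_j)$ is at most $q_j$. Adding a multiple of a product measure therefore completes it to a distribution $\lambda$ with mean $x_0$. The proof of Theorem 1.1 now applies with $D=2^{n-1}$.

For the lower bound take one addend for every vertex $w$:

$$f_w=-(1-\|x_0-w\|_1)\,y_{w,1}\cdots y_{w,l},\qquad y_w\in[0,1]^l.$$

These functions are multilinear on their domains, and $f\ge-1$. At the center, $\operatorname{conv}f_w\le-1/2$, while $f_w\to0$ as $l\to\infty$. Hence no factor below $2^{n-1}$ is valid.

## 2. Asymptotic Formula for Bilinear Functions

The addends in Remark 1.2 have high degree. For bilinear addends the loss on a cube, and on every Cartesian power, is much smaller.

**DEFINITION 2.1.** For a polytope $Q$, let $\rho(Q)$ be the smallest factor for which (2) holds with $P_0=Q$, for all $k$, all polytopes $P_1,\dots,P_k$, and all continuous $f_i$ that are affine in $x_0$ and concave in $x_i$.

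Our lower bounds use only bilinear addends with $P_i=[0,1]$. Thus the results below also hold if the definition is restricted to such addends.

**DEFINITION 2.2.** Let $R$ be a polytope with vertex set $V$. For $v\in V$ put

$$\kappa(R,v)=\sup\Big\{\mathbb E\max_{u\in V}\langle A,u-v\rangle\ \Big|\ \mathbb E\,e^{\langle A,u-v\rangle}\le1\ \ \forall u\in V\Big\}, \tag{6}$$

where $A$ ranges over random vectors. The *capacity* of $R$ is $\kappa(R)=\max_{v\in V}\kappa(R,v)$.

The capacity is finite, because $\max\{t,0\}\le e^t$.

**THEOREM 2.1.** *For every fixed polytope $R$ of positive dimension,*

$$\lim_{r\to\infty}\ \frac{\ln r}{r}\,\rho(R^r)=\kappa(R). \tag{7}$$

The proof needs three lemmas. The first reduces the upper bound to the construction of one distribution.

**LEMMA 2.1.** *Let $0<c\le1$. Suppose that for every $p\in Q$ there is a distribution $\mu$ on $Q$ with the following property: every random vertex $X$ of $Q$ with mean $p$ can be coupled with a random point $Y$ of distribution $\mu$ so that*

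$$\mathbb E[Y\mid X]=p+c(X-p). \tag{8}$$

*Then $\rho(Q)\le1/c$.*

*Proof.* Let $p=x_0$, and let $(X,Z)$ be an optimal pair for $f_i$. Choose $Y$ as in (8), conditionally independent of $Z$ given $X$. Then

$$\mathbb Ef_i(Y,Z)=c\,\mathbb Ef_i(X,Z)+(1-c)\,\mathbb Ef_i(x_0,Z)\le f_i(x_0,x_i)-c\operatorname{err}f_i(x_0,x_i).$$

The distribution of $Y$ does not depend on $i$, so (4) applies. □

The second lemma is dual to (6). For $t\ge0$ and $\pi>0$ put $\varphi(t,\pi)=t\ln(t/\pi)-t+\pi$, with $0\ln0=0$. This function is nonnegative.

**LEMMA 2.2.** *Let $v\in V$ and $\delta>0$. There are numbers $\pi(u)>0$ and $K(w,u)\ge0$, for $w\in V$ and $u\in V\setminus\{v\}$, such that for all $w\in V$*

$$w-v=\sum_{u\ne v}K(w,u)(u-v),\qquad \sum_{u\ne v}\varphi\big(K(w,u),\pi(u)\big)\le\kappa(R)+\delta. \tag{9}$$

*Proof.* Assume $v=0$. The objective and the constraints in (6) are linear in the distribution of $A$. The constraints with $u\ne0$ hold strictly for a constant vector $A$ that is negative on all nonzero vertices. Hence there are Lagrange multipliers $\pi(u)\ge0$. Evaluating the Lagrangian at point masses gives

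$$\langle a,w\rangle-\sum_{u\ne0}\pi(u)\big(e^{\langle a,u\rangle}-1\big)\le\kappa(R)\qquad\forall a,\ \forall w\in V. \tag{10}$$

Increase every $\pi(u)$ by $\delta/|V|$. Then (10) holds with $\kappa(R)+\delta$ on the right. Put

$$\Phi(z)=\min\Big\{\sum_{u\ne0}\varphi(t_u,\pi(u))\ \Big|\ t\ge0,\ \sum_{u\ne0}t_uu=z\Big\},$$

with value $+\infty$ if there is no such $t$. Since $\varphi(\cdot,\pi)$ is continuous, convex and superlinear, finite minima are attained and $\Phi$ is closed and convex.

We have $\sup_{t\ge0}\{t\theta-\varphi(t,\pi)\}=\pi(e^\theta-1)$. So the sum in (10) is the conjugate function $\Phi^*(a)$. The identity $\Phi=\Phi^{**}$ [13, Theorem 12.2] now gives $\Phi(w)\le\kappa(R)+\delta$. Let $K(w,\cdot)$ be a minimizer for $z=w$. □

The third lemma rests on the usual fourth moment proof of Khintchine's inequality.

**LEMMA 2.3.** *Let $0<\tau\le1/2$ and $d\tau\ge1$. Let $\xi\in\mathbb R^d$ have independent coordinates, equal to $1-\tau$ with probability $\tau$ and to $-\tau$ otherwise. Every random vector $W\in[-1,1]^d$ with mean zero can be coupled with $\xi$ so that*

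$$\mathbb E[\xi\mid W]=\eta W,\qquad \eta=\tfrac1{16}\sqrt{\tau/d}.$$

*Proof.* Let $\zeta$ be the difference of two independent copies of $\xi$, and let $S=\sum_j\zeta_j$. Then $\sigma^2=\mathbb ES^2=2d\tau(1-\tau)\ge d\tau\ge1$, and $\mathbb ES^4\le\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|S|\ge\sigma/2$.

The function $a\mapsto\mathbb E|\langle a,\zeta\rangle|$ is convex and invariant under permutations and sign changes of the coordinates. Hence

$$\mathbb E|\langle a,\xi\rangle|\ge\tfrac12\,\mathbb E|\langle a,\zeta\rangle|\ge\frac{\|a\|_1}{2d}\,\mathbb E|S|\ge4\eta\|a\|_1 .$$

The compact convex set $\{\mathbb E[h(\xi)\xi]: |h|\le1/4\}$ has support function $\frac14\mathbb E|\langle a,\xi\rangle|$, so it contains $[-\eta,\eta]^d$. After subtracting means, we obtain for each value $w$ of $W$ a function $h_w$ with

$$|h_w|\le1/2,\qquad \mathbb Eh_w(\xi)=0,\qquad \mathbb E[h_w(\xi)\xi]=\eta w.$$

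Put $\bar h=\sum_w\Pr(W=w)h_w$. Then $\mathbb E[\bar h(\xi)\xi]=\eta\,\mathbb EW=0$. Given $W=w$, draw $\xi$ with density $1+h_w-\bar h\ge0$ relative to its original distribution. These densities average to $1$ and have the required conditional means. □

*Proof of Theorem 2.1.* Put $N=|V|$ and $\kappa=\kappa(R)$.

**Lower bound.** Translate $R$ so that $\kappa=\kappa(R,0)$. Put $b=\sum_{u\in V}u$, and choose a linear function $\ell$ that is at least $1$ on all nonzero vertices. Let $A$ be feasible in (6), with objective value $G$, and let $A_1,\dots,A_r$ be independent copies of $A$.

For every value $\omega=(a_1,\dots,a_r)$ of $(A_1,\dots,A_r)$, taken with probability $q_\omega$, introduce the addend

$$f_\omega(z,y_\omega)=-q_\omega\,y_\omega\sum_{j=1}^r\langle a_j,z_j\rangle,\qquad z\in R^r,\quad y_\omega\in[0,1].$$

Let $0<\varepsilon\le1/N$, and consider the point $x$ with all $z_j=\varepsilon b$ and all $y_\omega=\varepsilon$. The addends are $O(\varepsilon^2)$ at $x$.

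Fix $\omega$, and let $w_j\in V$ maximize $\langle a_j,\cdot\rangle$. With probability $\varepsilon$, take $y_\omega=1$ and $z_j=w_j$ for all $j$. Otherwise take $y_\omega=0$ and $z_j=\varepsilon(b-w_j)/(1-\varepsilon)\in R$. This random point has the required mean. Using (3) and summing over $\omega$, we get

$$\sum_\omega\operatorname{err}f_\omega\ge\varepsilon rG-O(\varepsilon^2)\quad\text{at }x.$$

If $z$ is a vertex of $R^r$, then for all $y$

$$-f-\ln r\sum_\omega q_\omega y_\omega\le\mathbb E\max\Big\{0,\sum_j\langle A_j,z_j\rangle-\ln r\Big\}\le\frac1r\prod_j\mathbb Ee^{\langle A_j,z_j\rangle}\le\frac1r .$$

For $z=0$ the left side is nonpositive. So it is at most $r^{-1}\sum_j\ell(z_j)$ at every vertex $z$, and hence for all $z\in R^r$. This gives an affine underestimator of $f$, and

$$\operatorname{err}f(x)\le\varepsilon(\ln r+\ell(b))+O(\varepsilon^2).$$

Letting $\varepsilon\to0$ and then $G\to\kappa$, we obtain

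$$\rho(R^r)\ge\frac{\kappa r}{\ln r+\ell(b)}. \tag{11}$$

**Upper bound.** Fix $0<\delta<1$, and fix the numbers of Lemma 2.2 for every vertex $v$. Let $B\ge1$ bound all the sums $\sum_uK(w,u)$. All constants below depend only on $R$ and $\delta$, and $r$ is large in terms of them.

Let $p=(p_1,\dots,p_r)\in R^r$, and let $X$ be a random vertex with mean $p$. We construct $Y$ satisfying (8), with a distribution that depends on $p$ but not otherwise on $X$. Directions of large weight are handled by Lemma 2.3. For the others we take a sparse random sample and dominate its distribution by a fixed measure. The latter step adapts the rejection sampling idea used in channel simulation; see [7].

*Step 1: coordinates.* Let $\lambda_j$ be given by Lemma 1.1 for $p_j\in R$, and choose a vertex $v_j$ with $\lambda_j(v_j)\ge1/N$. Let $K_j,\pi_j$ be the numbers of Lemma 2.2 for $v_j$. For a pair $s=(j,u)$ with $u\ne v_j$, put

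$$\lambda_s=\lambda_j(u),\qquad\pi_s=\pi_j(u),\qquad I_s=K_j(X_j,u).$$

Let $g_s$ be the vector with $u-v_j$ in block $j$ and zeros elsewhere. By (9),

$$X-p=\sum_s(I_s-\mathbb EI_s)\,g_s. \tag{12}$$

We claim that, for a constant $C$,

$$\Pr(I_s>0)\le C\lambda_s,\qquad\mathbb EI_s\le C\lambda_s. \tag{13}$$

Suppose $K_j(w,u)>0$. Then $w\ne v_j$, because $v_j$ is a vertex. Put $\theta=\lambda_j(w)/(NB)$. Modify $\lambda_j$ by removing weight $\theta$ from $w$, adding $\theta K_j(w,u')$ to every $u'\ne v_j$, and adjusting the weight of $v_j$ to keep the total equal to $1$. The weight of $v_j$ falls by at most $\theta B\le1/N$, so the result is a distribution. By (9) its mean is still $p_j$.

Lemma 1.1 therefore gives $\theta K_j(w,u)\le N\lambda_s$. It also gives $\Pr(X_j=w)\le N\lambda_j(w)$. Hence

$$\Pr(X_j=w)\le N^3B\lambda_s/K_j(w,u).$$

Summing over the vertices $w$ with $K_j(w,u)>0$, and using $I_s\le B$, proves (13).

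*Step 2: heavy pairs.* Put $\tau=r^{\delta/2-1}$. Call $s$ *light* if $\lambda_s<\tau$ and *heavy* otherwise. Denote the two sets of pairs by $L$ and $H$.

Let $b_j$ be the mean of $\lambda_j$ conditioned on the vertices of weight at least $\tau$. These include $v_j$. For $s=(j,u)\in L$, let $g'_s$ have $u-b_j$ in block $j$ and zeros elsewhere. Then $g_s-g'_s$ is a combination, with coefficients in $[0,1]$, of the vectors $g_{s'}$ of the heavy pairs of block $j$. Thus (12) becomes

$$X-p=\sum_{s\in L}(I_s-\mathbb EI_s)\,g'_s+\sum_{s\in H}W_s\,g_s, \tag{14}$$

where each $W_s$ is a function of $X$ with $\mathbb EW_s=0$ and $|W_s|\le NB$.

Set $W_s=0$ for $s\in L$. Apply Lemma 2.3 to $W/(NB)$ with $d=r(N-1)$, drawing $\xi$ independently of $X$ given $W$. Put

$$Y_H=p+N^{-2}\sum_{s\in H}\xi_sg_s .$$

This point lies in $R^r$. Indeed, in block $j$ the weights $\lambda_s+N^{-2}\xi_s$ of the heavy pairs are nonnegative, and $v_j$ loses less than $1/N$. The distribution of $Y_H$ depends only on $p$, and

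$$\mathbb E[Y_H\mid X]=p+c_H\sum_{s\in H}W_sg_s,\qquad \frac1{c_H}=\frac{N^3B}{\eta}=O(r^{1-\delta/4}). \tag{15}$$

*Step 3: a sample of light pairs.* Put

$$\alpha=\frac{(1-\delta)\ln r}{(\kappa+2\delta)\,r}.$$

Call a subset of $L$ *sparse* if it has at most one pair from each block. Given $X$, form a sparse set $T$ as follows. Independently in each block, select the light pair $s$ with probability $\alpha I_s$, and select nothing with the remaining probability.

Let $P_X$ be the conditional distribution of $T$. Let $\Pi$ be the distribution obtained in the same way with $\pi_s$ in place of $I_s$. It depends only on $p$. Call $T$ *typical* if

$$P_X(T)\le r^{1-\delta}\,\Pi(T).$$

Given $X$, the quantity $\ln(P_X(T)/\Pi(T))$ is a sum of independent variables $\Lambda_j$, one for each block. If $s$ is selected in block $j$, then $\Lambda_j=\ln(I_s/\pi_s)$. If nothing is selected, then $\Lambda_j=\alpha\sum(\pi_s-I_s)+O(\alpha^2)$, the sum being over the light pairs of the block. Hence $|\Lambda_j|=O(1)$ and $\mathbb E[\Lambda_j^2\mid X]=O(\alpha)$. By (9) and the nonnegativity of $\varphi$,

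$$\mathbb E[\Lambda_j\mid X]=\alpha\sum\varphi(I_s,\pi_s)+O(\alpha^2)\le\alpha(\kappa+3\delta/2).$$

If $T$ is atypical, then $\sum_j\Lambda_j>\alpha r(\kappa+2\delta)$, so this sum exceeds its conditional mean by at least $\delta\alpha r/2$. Its terms are bounded and its variance is $O(\alpha r)$. By Bernstein's inequality [3, Section 2.8], this event has conditional probability at most $r^{-\delta'}$, for a constant $\delta'>0$.

Put $\epsilon_s(X)=\Pr(s\in T,\ T\text{ atypical}\mid X)$. Since $\mathbb E[|T|^2\mid X]=O(\ln^2r)$, the Cauchy–Schwarz inequality gives

$$\sum_{s\in L}\epsilon_s(X)=O(r^{-\delta'/2}\ln r). \tag{16}$$

*Step 4: exact marginals.* Define a second sparse set $T^*$, using an independent coin. With probability $1-\delta$, let $T^*=T$ if $T$ is typical and $T^*=\emptyset$ if it is not. With probability $\delta$, choose $T^*$ among the singletons and the empty set, giving $\{s\}$ the probability

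$$\frac{1-\delta}{\delta}\Big(\epsilon_s(X)+\alpha(C\lambda_s-\mathbb EI_s)\Big).$$

These numbers are nonnegative by (13). Their sum tends to zero, by (16) and because $\alpha r\tau\to0$. So the definition makes sense, and it gives exactly

$$\Pr(s\in T^*\mid X)=(1-\delta)\,\alpha\,(I_s-\mathbb EI_s+C\lambda_s). \tag{17}$$

For nonempty sparse sets put

$$m(\{s\})=C\alpha\lambda_s,\qquad m(S)=C\,r^{1-\delta}\,\Pi(S)\min_{s\in S}\lambda_s\quad(|S|\ge2).$$

These weights depend only on $p$, and $\Pr(T^*=S)\le m(S)$. For singletons this follows by averaging (17). A larger set $S$ can occur only if it is typical and $I_s>0$ for all $s\in S$, so the bound follows from (13).

Under $\Pi$, the pair $s$ is selected with probability $\alpha\pi_s$. Therefore

$$\sum_{S\ni s}m(S)\le\beta\lambda_s,\qquad \beta=O(r^{-\delta}\ln r). \tag{18}$$

The total weight satisfies $|m|\le\beta Nr\tau=O(r^{-\delta/2}\ln r)$. In particular $\beta\le1/2$ and $|m|\le1/2$.

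*Step 5: a fixed distribution.* Let $\Omega\subset\mathbb R^L$ consist of the nonnegative vectors whose coordinates sum to at most $1$ in each block. Write $\lambda=(\lambda_s)_{s\in L}$ and $I=(I_s)_{s\in L}$. The affine map

$$F(y)=(b_1,\dots,b_r)+\sum_{s\in L}y_sg'_s$$

sends $\Omega$ into $R^r$, and $F(\lambda)=p$.

Put $\gamma=1-N\tau$ and $c_L=\gamma(1-\delta)\alpha$. To every sparse set $S$, including the empty set, assign the point

$$y^S=(1-Cc_L)\lambda+\gamma\mathbf 1_S\in\Omega .$$

By (17), $\mathbb E[y^{T^*}\mid X]=\lambda+c_L(I-\mathbb EI)$.

Define $z$ by $(1-|m|)z=\lambda-\sum_{S\ne\emptyset}m(S)y^S$. By (18), the right side lies between $(1-|m|-\beta)\lambda\ge0$ and $\lambda$. Hence $0\le z\le2\lambda$, and $z\in\Omega$.

Let $\mu_L$ put mass $m(S)$ at each $y^S$ with $S\ne\emptyset$, and mass $1-|m|$ at $z$. This distribution has mean $\lambda$ and depends only on $p$.

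Remove from $\mu_L$ the mass $\Pr(T^*=S)$ at each $y^S$ with $S\ne\emptyset$. The remaining measure is nonnegative and has mass $\Pr(T^*=\emptyset)>0$. Its barycenter is $y^\emptyset$, because $\mu_L$ and $y^{T^*}$ have the same mean.

Let $Y'=y^{T^*}$ if $T^*\ne\emptyset$. Otherwise draw $Y'$ independently from the normalized remaining measure. Then $Y'$ has distribution $\mu_L$, and $\mathbb E[Y'\mid X,T^*]=y^{T^*}$. Thus $Y_L=F(Y')$ satisfies

$$\mathbb E[Y_L\mid X]=p+c_L\sum_{s\in L}(I_s-\mathbb EI_s)\,g'_s. \tag{19}$$

Finally, put $1/c=1/c_L+1/c_H$. Using an independent coin, let $Y=Y_L$ with probability $c/c_L$ and $Y=Y_H$ with probability $c/c_H$. The distribution of $Y$ depends only on $p$, and (14), (15) and (19) give (8). By Lemma 2.1,

$$\rho(R^r)\le\frac1c=\Big(\frac{\kappa+2\delta}{(1-\delta)^2}+o(1)\Big)\frac r{\ln r}.$$

Since $\delta$ is arbitrary, this and (11) prove (7). □

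We now evaluate the capacity. Put $\kappa_1=1/e$, $\kappa_2=2/e$, and $\kappa_d=\ln d$ for $d\ge3$.

**THEOREM 2.2.** *For all polytopes $R$ and $R'$ we have $\kappa(R\times R')=\kappa(R)+\kappa(R')$. If $R$ has $N$ vertices and one of them has $d\ge1$ neighbors, then*

$$\kappa_d\le\kappa(R)\le\kappa_{N-1}.$$

*In particular, a product of simplices of positive dimensions $d_1,\dots,d_l$ has capacity $\kappa_{d_1}+\dots+\kappa_{d_l}$.*

*Proof.* For a product, the objective in (6) is the sum of the objectives of the two components of $A$. If $A$ is feasible, so is each component. Conversely, two independent feasible components form a feasible vector. This proves additivity.

For a positive integer $d$ put $\pi=\min\{1/e,1/d\}$. One checks directly that

$$\kappa_d=-d\pi\ln\pi=d\pi-1-\ln\pi\ge d\pi.$$

For the upper bound, take $d=N-1$ and move any given vertex to $0$. The inequality $t\le\pi e^t-1-\ln\pi$, together with $\kappa_d\ge d\pi$, gives

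$$\max_{u\in V}\langle a,u\rangle\le\kappa_d+\pi\sum_{u\ne0}\big(e^{\langle a,u\rangle}-1\big)\qquad\forall a.$$

Taking expectations shows that $\kappa(R,0)\le\kappa_{N-1}$.

For the lower bound, let $u_1,\dots,u_d$ be the neighbors of the vertex $0$, and let $M$ be large. Since $[0,u_i]$ is a face, there is a vector $a_i$ with $\langle a_i,u_i\rangle=-\ln\pi$ and $\langle a_i,u\rangle\le-M$ at all other nonzero vertices. There is also $a_0$ with $\langle a_0,u\rangle\le-M$ at all nonzero vertices.

Let $A=a_i$ with probability $\pi-e^{-M}$ for each $i\ge1$, and let $A=a_0$ otherwise. Then

$$\mathbb Ee^{\langle A,u_i\rangle}\le1-e^{-M}/\pi+e^{-M}\le1,$$

and the other constraints of (6) clearly hold. As $M\to\infty$, the objective tends to $-d\pi\ln\pi=\kappa_d$. □

**COROLLARY 2.1.** *For $f(x,y)=\sum_{i,j}a_{ij}x_iy_j$ on $[0,1]^n\times[0,1]^k$, let $f^M=\sum_{i,j}\operatorname{conv}(a_{ij}x_iy_j)$ be the McCormick underestimator. Let $\rho_n$ be the smallest number such that*

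$$f-f^M\le\rho_n\,(f-\operatorname{conv}f)$$

*at every point, for all $k$ and all coefficients. Then*

$$\frac{n}{e(\ln n+1)}\le\rho_n\le(1+o(1))\,\frac n{e\ln n}\qquad(n\to\infty).$$

*Proof.* Put $f_j=y_j\sum_ia_{ij}x_i$. Rikun's theorem, with $y_j$ as the common variable, shows that $f^M=\sum_j\operatorname{conv}f_j$. The upper bound follows from Theorems 2.1 and 2.2 with $R=[0,1]$. The functions used to prove (11) have the required form, and in this case we may take $\ell(b)=1$. □

**REMARK 2.1.** Few addends are needed to reach this asymptotic value. Let $n\ge3$, $s=\lfloor n/e\rfloor$, $h=\lfloor\ln n\rfloor$ and $k=\lceil n\ln^2n\rceil$. Choose independent uniform $s$-subsets $S_1,\dots,S_k$ of $\{1,\dots,n\}$.

A given $(h+1)$-set lies in $S_j$ with probability less than $1/n$. By Chernoff's bound, it lies in more than $6k/n$ of the sets with probability at most $2^{-6k/n}<n^{-h-1}$. So there is a choice of sets for which this never happens. For this choice put

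$$f_j=y_j\Big(n\sum_{i\notin S_j}x_i-\sum_{i\in S_j}x_i\Big).$$

Checking the vertices gives $-f\le h\sum_jy_j+(6k/n)\sum_ix_i$. At the point with all coordinates equal to a small $\varepsilon$, we have $\operatorname{conv}f_j\le-s\varepsilon$. Letting $\varepsilon\to0$ shows that this function requires a factor of at least $s/(h+6)$.

In terms of the total number of variables $m=n+k$, this factor has order $m/\ln^3m$. The ratio of widths for the same function is at most $600\sqrt m$ by [2, Theorem 2].

**REMARK 2.2.** The constant $1/e$ is familiar from two other settings. The function $\varphi$ is the relative entropy of two Poisson distributions, and $1/e$ is the capacity of the Poisson channel with unit peak intensity and no background noise [9]. This explains our name for $\kappa$. Also, the example of Remark 2.1 is analogous to the random graphs of density $1/e$ that Csirmaz, Ligeti and Tardos [4] used for a lower bound in the Erdős–Pyber problem on biclique covers [6].
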